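# A SHORT PROOF OF THE HIGH PROBABILITY BOUND FOR THE MOMENTUM METHOD WITH BARZILAI-BORWEIN STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolovski and Stojkovska gave a high probability convergence bound for a stochastic momentum method with Barzilai-Borwein (BB) steps. We derive it from two short lemmas, both proved here. The first removes the momentum by a telescoping sum, and the second handles all the noise by Hölder's inequality. The argument allows larger steps, gives constants no worse than the original ones, and replaces a product of two logarithms by their sum. We also show that an upper bound on the first step, used implicitly in the original proof, cannot be dropped, and we give the estimate that holds without it.

*2010 Mathematics Subject Classification.* 90C30, 90C15.

*Key words and phrases.* Stochastic gradient method, momentum, Barzilai-Borwein step, high probability convergence.

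## 1. INTRODUCTION

Our setting is the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth with finite infimum $f^*$, and the gradient at an iterate $x_k$ is observed as $g_k=\nabla f(x_k)+\xi_k$ with a random error $\xi_k$. We abbreviate $f_k=f(x_k)$, $\nabla f_k=\nabla f(x_k)$ and $\Delta=f_1-f^*$.

Nikolovski and Stojkovska [9] solve (1.1) by Polyak's heavy ball method [10], with momentum parameter $\gamma$ and with the step $c/\sqrt k$ multiplied by a BB factor $\alpha_k$ [1]. Their main result [9, Theorem 1] uses the assumptions and the constants $L,m,M,\sigma$ recalled in Section 3.1. It states that if $c\le \frac{(1-\gamma)^3}{8LM(3-\gamma)}$, then with probability at least $1-\delta$,

$$\min_{1\le k\le N}\|\nabla f_k\|^2\le\frac1N\sum_{k=1}^N\|\nabla f_k\|^2\le \frac{D_1+D_2\ln\frac{Ne}{\delta}\,\ln(Ne)}{\sqrt N}, \tag{1.2}$$

where

$$D_1=\frac{4\Delta}{cm}+\frac{6M(1-\gamma^N)^2\sigma^2}{m(1-\gamma)^2}\ln\frac1\delta,\qquad D_2=\frac{8L(3-\gamma)\sigma^2M^2c}{m(1-\gamma)^3}.$$

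The only proof of (1.2) known to us is the one in [9], which follows Li and Orabona [4]. It unrolls the momentum recursion and estimates three double sums. It then imports two results from [4]: a martingale inequality for the terms linear in the noise, and a maximal inequality for the quadratic terms.

Other techniques are available for related problems. Momentum is often treated through the auxiliary points $z_k=(x_k-\gamma x_{k-1})/(1-\gamma)$; see [2, 6, 12, 13]. A descent argument at these points must also control the mismatch $\nabla f(z_k)-\nabla f(x_k)$, typically through a Lyapunov function. For the method without momentum, Liu et al. [5, Section 4.1] treat both kinds of noise terms in one exponential moment, and we take this idea from them. Their estimate puts the coefficient $12$ in front of $\sigma^2\ln\frac1\delta$, whereas $D_1$ requires $6$ as $\gamma\to0$.

Our proof rests on two observations.

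- If the ball is left to roll after iteration $N$ with no further gradients, the descent inequalities from $x_k$ to its two neighbours telescope completely. No unrolling, auxiliary points or Lyapunov function are needed.
- What remains at each iteration is exactly a convex combination of a linear and a quadratic noise term. Hölder's inequality separates them, so no maximal inequality or union bound is needed.

Comparing $f_k$ with $f_{k-1}$ through $\nabla f_k$ is a known device for convex and weakly convex objectives [2, 7, 12]. Here, together with the infinite continuation, it replaces the auxiliary points altogether.

One point in the statement of (1.2) needs care. The proof in [9] uses $m\le\alpha_k\le M$ for all $k$ (inequality (4.3) there). The assumptions give this for $k\ge2$, but not for the starting value $\alpha_1=1/\|g_1\|$, and with no condition on the start (1.2) is false. We prove (1.2) whenever $\alpha_1\le M$, which is less than [9] uses. The same proof covers the unrestricted start, with one additional term of order $c/\sqrt N$.

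Section 2 recalls the method and Section 3 contains the proof. Section 4 gives the counterexample for the unrestricted start, and Section 5 concludes.

## 2. THE MOMENTUM METHOD WITH BARZILAI-BORWEIN STEPS

Fix $x_1\in\mathbb R^n$, $\gamma\in(0,1)$ and $c>0$, and let $\mu_k=c/\sqrt k$ and $d_0=0$. Algorithm 1 of [9] is the recursion

$$d_k=\gamma d_{k-1}+u_k,\qquad x_{k+1}=x_k-d_k, \tag{2.1}$$

driven by

$$u_k=\mu_k\alpha_kg_k,\qquad g_k=\nabla f_k+\xi_k. \tag{2.2}$$

For $k\ge2$, the BB factor is computed from two gradients observed with the same noise. As in [9, Theorem 1], the noise is additive, so it cancels and

$$\alpha_k=\frac{s_k^Ts_k}{s_k^Ty_k},\qquad s_k=x_k-x_{k-1},\qquad y_k=\nabla f_k-\nabla f_{k-1}. \tag{2.3}$$

If $s_k=0$, we let $\alpha_k$ be any value in $[m,M]$ determined by $x_1,\dots,x_k$.

The starting value in [9] is $\alpha_1=1/\|g_1\|$, which presupposes $g_1\ne0$. In the experiments there, the factors are also confined to $[m,M]$. Theorem 1 below covers both versions.

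## 3. CONVERGENCE ANALYSIS

### 3.1. Assumptions

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $x_1,\dots,x_k$. The assumptions are those of [9].

- **(A1)** $f$ is of class $C^2$, $f^*>-\infty$, and $\nabla f$ is $L$-Lipschitz.
- **(A2)** For some $0<m\le M$ and all $x,y$, we have $\|y\|^2/M\le y^T\nabla^2f(x)y\le\|y\|^2/m$.
- **(A3)** $\mathbb E[\xi_k\mid\mathcal F_k]=0$ for all $k$.
- **(A4)** For some $\sigma>0$ and all $k$, we have $\mathbb E[\exp(\|\xi_k\|^2/\sigma^2)\mid\mathcal F_k]\le e$.

Assumption (A1) gives the descent inequality [8, Lemma 1.2.3]

$$f(x+v)\le f(x)+\nabla f(x)^Tv+\tfrac L2\|v\|^2. \tag{3.1}$$

With $x=x_1$ and $v=-\nabla f_1/L$, it yields

$$\|\nabla f_1\|^2\le 2L\Delta\le K\Delta,\qquad\text{where } K=\frac{2L}{(1-\gamma)^2}. \tag{3.2}$$

Since $s_k^Ty_k=\int_0^1 s_k^T\nabla^2f(x_{k-1}+ts_k)s_k\,dt$, assumption (A2) and (2.3) show that

$$\alpha_k \text{ is } \mathcal F_k\text{-measurable and } m\le\alpha_k\le M\qquad (k\ge2). \tag{3.3}$$

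### 3.2. High probability analysis

The first lemma is deterministic, and it is the only estimate that involves the momentum.

**Lemma 1.** *Let (A1) hold. For arbitrary vectors $u_1,\dots,u_N$, the recursion (2.1) satisfies*

$$\sum_{k=1}^N\big(2\nabla f_k^Tu_k-K\|u_k\|^2\big)\le2\Delta .$$

*Proof.* Put $x_0=x_1$, and continue (2.1) with $u_k=0$ for $k>N$. Then $d_k$ decays geometrically, so $x_k$ has a limit $x_\infty$. Applying (3.1) at $x_k$ with $v=-d_k$ and with $v=d_{k-1}$ gives

$$\begin{aligned}\nabla f_k^Td_k&\le f_k-f_{k+1}+\tfrac L2\|d_k\|^2,\\ -\nabla f_k^Td_{k-1}&\le f_k-f_{k-1}+\tfrac L2\|d_{k-1}\|^2.\end{aligned}$$

Add $\gamma$ times the second line to the first, and sum over all $k\ge1$:

$$\sum_{k=1}^N\nabla f_k^Tu_k\le(1-\gamma)\big(f_1-f(x_\infty)\big)+L\sum_{k\ge1}\|d_k\|^2\le\Delta+L\|d\|_{\ell^2}^2 .$$

By the triangle inequality, $\|d\|_{\ell^2}\le\gamma\|d\|_{\ell^2}+\|u\|_{\ell^2}$. Hence $2L\|d\|_{\ell^2}^2\le K\|u\|_{\ell^2}^2$, and the claim follows. $\square$

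The bound on $\|d\|_{\ell^2}$ also appears in [4, 9]. The second lemma concerns a single noisy gradient. The first half of its proof is a textbook sub-Gaussian estimate (compare [3, 11]), which we include for completeness.

**Lemma 2.** *Let $g=a+\xi$, where $a\in\mathbb R^n$, $\mathbb E\xi=0$ and $\mathbb E\exp(\|\xi\|^2/\sigma^2)\le e$. If $0\le\rho\le1$ and $0\le\theta\le1/(4\sigma^2)$, then*

$$\mathbb E\exp\Big(\theta\big(\|a\|^2-2a^Tg+\rho\|g\|^2\big)\Big)\le \exp(\rho\theta\sigma^2).$$

*Proof.* Put $z=-2\theta a^T\xi$, $t=\theta\|a\|^2$ and $R=\|\xi\|^2/\sigma^2$. Then $z^2\le tR$, and so $|z|\le(t+R)/2$. Taylor's formula and $R/2\le e^{R/2-1}$ give

$$e^z\le1+z+\tfrac12z^2e^{|z|}\le1+z+te^{t/2}e^{R-1}.$$

Therefore $\mathbb Ee^z\le1+te^{t/2}\le e^t$, where the last step is $t\le2\sinh(t/2)$.

The exponent in the statement equals $(1-\rho)(z-t)+\rho\,\theta\sigma^2R$. By the inequalities of Hölder and Jensen, the expectation is thus at most

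$$\big(\mathbb Ee^{z-t}\big)^{1-\rho}\big(\mathbb Ee^{\theta\sigma^2R}\big)^{\rho}\le\big(\mathbb Ee^{R}\big)^{\rho\theta\sigma^2}\le e^{\rho\theta\sigma^2}.\qquad\square$$

We can now prove the main result.

**Theorem 1.** *Let (A1)–(A4) hold, and let $\{x_k\}$ be given by (2.1)–(2.3) with $c\le\frac{(1-\gamma)^2}{8LM}$. Consider either of the following starts:*

- *(a) $0<\alpha_1\le M$, where $\alpha_1$ may depend on $\xi_1$; put $Q=4M^2\sigma^2$.*
- *(b) $\alpha_1=1/\|g_1\|$, with no restriction on its size; put $Q=2$.*

*Then for all $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\frac1N\sum_{k=1}^N\|\nabla f_k\|^2\le\frac1{\sqrt N}\left(\frac{4\Delta}{cm}+\frac{4M\sigma^2}{m}\ln\frac1\delta+\frac{Kc}{m}\big(Q+M^2\sigma^2\ln N\big)\right). \tag{3.4}$$

*In case (a), this implies (1.2) for every $c$ allowed in [9].*

*Proof.* Let $h=cM$ and $\lambda=1/(4h\sigma^2)$. The condition on $c$ says that $Kh\le\frac14$. Put $\eta_1=h$ and $\eta_k=\mu_k\alpha_k$ for $k\ge2$. By (3.3), $cm/\sqrt N\le\eta_k\le h/\sqrt k$ for $1\le k\le N$. Define

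$$X_k=\eta_k\|\nabla f_k\|^2-2\nabla f_k^Tu_k+K\|u_k\|^2 .$$

By (2.1), $u_k$ is a function of $x_1,\dots,x_{k+1}$, so $X_k$ is $\mathcal F_{k+1}$-measurable. Lemma 1 gives

$$\frac{cm}{\sqrt N}\sum_{k=1}^N\|\nabla f_k\|^2\le2\Delta+\sum_{k=1}^NX_k. \tag{3.5}$$

For $k\ge2$ we have $u_k=\eta_kg_k$. We apply Lemma 2 conditionally on $\mathcal F_k$, with $a=\nabla f_k$, $\rho=K\eta_k$ and $\theta=\lambda\eta_k$, and obtain

$$\mathbb E\big[e^{\lambda X_k}\mid\mathcal F_k\big]\le\exp(\lambda Kh^2\sigma^2/k). \tag{3.6}$$

For $k=1$, Young's inequality and (3.2) give

$$X_1\le(h+1/K)\|\nabla f_1\|^2+2K\|u_1\|^2\le\tfrac54\Delta+2K\|u_1\|^2 .$$

In case (b), $2K\|u_1\|^2=2Kc^2$. In case (a),

$$2K\|u_1\|^2\le4Kh^2\big(\|\nabla f_1\|^2+\|\xi_1\|^2\big)\le\tfrac14\Delta+4Kh^2\|\xi_1\|^2, \tag{3.7}$$

and $\mathbb E\exp(4\lambda Kh^2\|\xi_1\|^2)\le\exp(4\lambda Kh^2\sigma^2)$ by (A4) and Jensen's inequality, because $4\lambda Kh^2\sigma^2=Kh\le1$. So in both cases

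$$\mathbb Ee^{\lambda X_1}\le\exp\big(\lambda(2\Delta+Kc^2Q)\big). \tag{3.8}$$

Successive conditioning with (3.6) and (3.8), together with $\sum_{k=2}^N1/k\le\ln N$, yields

$$\mathbb E\exp\Big(\lambda\sum_{k=1}^NX_k\Big)\le e^{\lambda B},\qquad B=2\Delta+Kc^2\big(Q+M^2\sigma^2\ln N\big).$$

By Markov's inequality, $\sum_{k=1}^N X_k\le B+4h\sigma^2\ln\frac1\delta$ with probability at least $1-\delta$. Inserting this in (3.5) and dividing by $cm\sqrt N$ proves (3.4).

It remains to compare with (1.2). Our range of $c$ contains that of [9], since $\frac{1-\gamma}{3-\gamma}<1$. The first two terms in the parentheses of (3.4) sum to at most $D_1$, since $1-\gamma^N\ge1-\gamma$. In case (a), the third term is at most

$$\frac{8LcM^2\sigma^2}{m(1-\gamma)^2}\ln(Ne)\le D_2\ln\frac{Ne}\delta\,\ln(Ne).\qquad\square$$

**Remark 1.** The unrestricted start (b) also satisfies (1.2) whenever $2M^2(\|\nabla f_1\|^2+\sigma^2)\ge1$. Indeed, then $\|u_1\|^2=c^2\le2h^2(\|\nabla f_1\|^2+\sigma^2)$. So (3.7) holds with $\sigma$ in place of $\|\xi_1\|$, and we may take $Q=4M^2\sigma^2$.

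## 4. AN EXAMPLE ON THE FIRST STEP

This section is not needed for the proof. It shows that (1.2) can fail for the unrestricted start when the initial gradient and the noise are both small.

Take $n=1$, $f(x)=x^2/2$, $\xi_k=0$ and $x_1=\varepsilon>0$. Then (A1)–(A4) hold with $L=m=M=1$ and $\sigma=\varepsilon$. For fixed $c,\gamma,\delta$, the right side of (1.2) equals $\varepsilon^2b_N$, where $b_N$ does not depend on $\varepsilon$ and tends to $0$ as $N\to\infty$.

The choice $\alpha_1=1/|g_1|$ gives $x_2=\varepsilon-c$. For $N=2$, the average in (1.2) therefore tends to $c^2/2$ as $\varepsilon\to0$, while the bound tends to $0$. So for small $\varepsilon$ the inequality fails with probability one.

The bound on the minimum can fail too. For $k\ge2$ we have $\alpha_k=1$ and

$$x_{k+1}=\big(1+\gamma-c/\sqrt k\big)x_k-\gamma x_{k-1}.$$

Hence $x_k\to-c\,p_k(c)$ as $\varepsilon\to0$, where $p_k$ is a polynomial with $p_k(0)=1+\gamma+\dots+\gamma^{k-2}>0$. Choose an admissible $c$ outside the countable set of roots of these polynomials, and then choose $N$ with $b_N<1$. For small $\varepsilon$,

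$$\min_{1\le k\le N}|\nabla f_k|^2=\varepsilon^2>\varepsilon^2b_N .$$

## 5. CONCLUSIONS

The bound of [9] follows from one telescoping sum and one exponential moment. The proof enlarges the admissible range of $c$ by the factor $(3-\gamma)/(1-\gamma)$. For fixed problem constants, it gives the rate $O\big((\ln(Ne)+\ln\frac1\delta)/\sqrt N\big)$, which [5] obtained without momentum. Assumption (A2) enters only through (3.3), so Theorem 1 also holds for nonconvex $f$ with any factors satisfying (3.3), such as BB factors truncated to $[m,M]$.

## REFERENCES

[1] J. Barzilai, J. M. Borwein, *Two-point step size gradient methods*, IMA J. Numer. Anal. 8 (1988), 141–148.

[2] E. Ghadimi, H. R. Feyzmahdavian, M. Johansson, *Global convergence of the heavy-ball method for convex optimization*, European Control Conference (2015), 310–315.

[3] G. Lan, A. Nemirovski, A. Shapiro, *Validation analysis of mirror descent stochastic approximation method*, Math. Program. 134 (2012), 425–458.

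[4] X. Li, F. Orabona, *A high probability analysis of adaptive SGD with momentum*, arXiv:2007.14294, 2020.

[5] Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, H. L. Nguyen, *High probability convergence of stochastic gradient methods*, PMLR 202 (2023), 21884–21914; arXiv:2302.14843.

[6] Y. Liu, Y. Gao, W. Yin, *An improved analysis of stochastic gradient descent with momentum*, arXiv:2007.07989, 2020.

[7] V. V. Mai, M. Johansson, *Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization*, arXiv:2002.05466, 2020.

[8] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Springer, New York, 2004.

[9] F. Nikolovski, I. Stojkovska, *Scale invariant stochastic gradient method with momentum*, Matematički Bilten 47(2) (2023), 147–164.

[10] B. T. Polyak, *Some methods of speeding up the convergence of iteration methods*, USSR Comput. Math. Math. Phys. 4(5) (1964), 1–17.

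[11] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[12] Z. Wang, A. Yurtsever, *Generalized stochastic gradient descent with momentum methods for smooth optimization*, arXiv:2602.23444, 2026.

[13] T. Yang, Q. Lin, Z. Li, *Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization*, arXiv:1604.03257, 2016.
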